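\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\def\E{{\mathbb E}}
\def\hE{\widehat{\mathbb E}}
\def\prob{{\mathbb P}}
\def\reals{{\mathbb R}}
\def\rlr{{\sf Rlr}}
\def\K{{\sf K}}
\def\tu{\theta_{\rm uniq}}
\def\bk{\bar\kappa}
\def\eps{\epsilon}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\atanh}{atanh}

\title{When does regularized logistic regression learn\\ every ferromagnet of bounded degree?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the graph of a ferromagnetic Ising model, with coupling $\theta$ and maximum degree $\Delta$, by $\ell_1$-regularized logistic regression. Bento and Montanari showed that the method fails on some graphs if $\theta>K/\Delta$, for an unspecified constant $K$ and suitably vanishing regularization. We determine the exact threshold for every sufficiently large $\Delta$, by proving that the complete bipartite graph $K_{2,\Delta}$ is the hardest instance. There are two thresholds: one for vanishing regularization, and one for regularization tuned at each vertex. They are roots of explicit equations, and they lie on opposite sides of the uniqueness threshold of the $\Delta$-regular tree, at distance of order $\Delta^{-3}$. Failure above them holds for all $\Delta\ge3$.
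\end{abstract}

\section{Introduction and main results}

Let $G=(V=[p],E)$ be a simple graph with degrees at most $\Delta$, and let $\theta>0$. The ferromagnetic Ising model on $G$ is the distribution
\begin{equation}
\mu_{G,\theta}(x)=\frac1{Z_{G,\theta}}\prod_{(i,j)\in E}e^{\theta x_ix_j},\qquad x\in\{+1,-1\}^V .
\end{equation}
We observe $n$ independent samples from it and wish to find the neighborhood $\partial r$ of each vertex $r$. Write $\hE$ for the average over the samples. The method of Ravikumar, Wainwright and Lafferty \cite{RWL} uses the conditional negative log-likelihood
\[
L_r(b)=\hE\big[\log 2\cosh(b\cdot x)-x_r\,(b\cdot x)\big],\qquad b\in\reals^{V\setminus r}.
\]
\begin{center}
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{{\sc Regularized Logistic Regression} (samples, parameters $\lambda_r>0$)}\\
\hline
1: & For each $r\in V$, find a minimizer $\hat\theta_r$ of $L_r(b)+\lambda_r\|b\|_1$;\\
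2: & Report the signed support of $\hat\theta_r$ as the neighborhood of $r$.\\
\hline
\end{tabular}
\end{center}
We call this algorithm $\rlr$, or $\rlr(\lambda)$ if all $\lambda_r$ equal $\lambda$. It \emph{succeeds} if every $\hat\theta_r$ is unique, positive on $\partial r$ and zero elsewhere. This sign criterion is the one used in \cite{RWL} and in the proofs of \cite{BM09}; Remark \ref{rem:or} treats a more lenient one.

The main theorem of Bento and Montanari \cite{BM09,BM11} states that for $\Delta>3$ and $\theta>K/\Delta$ there are graphs on which $\rlr(\lambda)$ fails with high probability. Here $K$ is a large constant, and $\lambda$ must be `reasonable': it tends to zero with $n$, and works on stars. They also prove success on all graphs for $\theta\le K_1/\Delta$, with $K_1$ a small constant, and suggest that the breakdown is related to the phase transition without coinciding with it. For graphs of degree $\Delta$, the reference point for that transition is the tree uniqueness threshold $\tu=\atanh(1/(\Delta-1))$.

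The question addressed here is: \emph{for exactly which $\theta$ does $\rlr$ learn every graph of maximum degree $\Delta$?} We answer it for all large $\Delta$, both with and without the requirement that the regularization vanish.

\subsection{A toy example: two vertices with the same neighbors}\label{sec:toy}

Let $\K=K_{2,\Delta}$, $\Delta\ge3$, consist of two vertices $r,i$, each joined to a set $S$ of $\Delta$ vertices. Put $M=\sum_{s\in S}x_s$, and let $\E_0$ denote expectation over independent uniform signs. Under $\mu_{\K,\theta}$ the spins in $S$ have density proportional to $\cosh^2\theta M$. Given these spins, $x_r$ and $x_i$ are independent with mean $\tanh\theta M$.

With infinitely many samples, a positive vector $b$ supported on $S$ is optimal at $r$ if and only if the residual $x_r-\tanh(b\cdot x)$ has correlation $\lambda$ with each $x_s$, and correlation in $[-\lambda,\lambda]$ with $x_i$. Take $b_s=(1-\alpha)\theta$ for all $s$, where $\alpha\in[0,1]$ measures the shrinkage. The two correlations are then $\lambda(\alpha)$ and $\kappa(\alpha)\lambda(\alpha)$, with
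\begin{gather}
\lambda(\alpha)=\frac{\alpha\,\E_0[Mw_\alpha(\theta M)]}{\Delta\,\E_0[\cosh^2\theta M]},\qquad
\kappa(\alpha)=\frac{\Delta\,\E_0[\tanh(\theta M)\,w_\alpha(\theta M)]}{\E_0[Mw_\alpha(\theta M)]},\label{eq:kappa}\\
w_\alpha(y)=\frac{\cosh^2y}{\alpha}\big(\tanh y-\tanh((1-\alpha)y)\big)=\frac{\cosh y\,\sinh\alpha y}{\alpha\cosh((1-\alpha)y)},\qquad w_0(y)=y.\nonumber
\end{gather}
The function $\lambda(\alpha)$ increases continuously from $0$ to $\lambda(1)=\E_\K[x_rx_s]$. The false edge $(r,i)$ appears when $\kappa(\alpha)>1$. At the two ends of the range,
\[
\kappa(0)=\E_0[M\tanh\theta M],\qquad \kappa(1)=\frac{1-(\cosh2\theta)^{-\Delta}}{\tanh2\theta}.
\]
Accordingly, define $\theta_-$ and $\theta_+$ as the unique positive solutions of
\begin{equation}\label{eq:thresholds}
\E_0[M\tanh(\theta_-M)]=1,\qquad\qquad (\cosh 2\theta_+)^{\Delta-1}=e^{2\theta_+}.
\end{equation}
Lemma \ref{lem:kappa} shows that $\theta_-\le\theta_+<2/\Delta$ for all $\Delta\ge3$, and that
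\begin{equation}\label{eq:asymp}
\theta_-=\tu-\frac1{\Delta^3}+O(\Delta^{-4}),\qquad \theta_+=\tu+\frac1{3\Delta^3}+O(\Delta^{-4}).
\end{equation}

\begin{thm}\label{th:fail}
Let $\Delta\ge3$, and let $G$ be a disjoint union of copies of $K_{2,\Delta}$, with $p$ vertices.
\begin{enumerate}
\item[(a)] If $\theta>\theta_+$, there is $c=c(\Delta,\theta)>0$ such that, for all $n$ and $p$,
\[
\prob\{\text{there exist $(\lambda_r)_{r\in V}$ for which $\rlr$ succeeds}\}\le e^{-cp}.
\]
\item[(b)] Let $\theta>\theta_-$, and fix a sequence $\bar\lambda_n\to0$. The same bound holds under the restriction $\lambda_r\le\bar\lambda_n$, with $c$ depending also on the sequence.
\end{enumerate}
\end{thm}

Thus the theorem of \cite{BM09} holds with $K=2$, includes $\Delta=3$, and needs no assumption on the regularization, which may depend on the vertex, the samples and $G$ itself.

The example is due to Bento and Montanari \cite{BM11}, who analyze it and observe that it defeats $\rlr(\lambda)$ for all $\lambda$ once $\theta$ is large enough. Theorem \ref{th:fail} is a quantitative form of their observation. Our main contribution is the converse.

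\subsection{General graphs of bounded degree}

The next theorem says that a regularization level which works for $K_{2,\Delta}$ works for every graph. Throughout, $\delta\in(0,1/2]$.

\begin{thm}\label{th:compare}
There is a numerical constant $C$, and for each $\eps\in(0,1)$ a number $\Delta_0(\eps)$, with the following property. Let $\Delta\ge\Delta_0(\eps)$ and $0<\alpha\le1-\eps$, and suppose $\kappa(\alpha)<1$. Then on every graph with degrees at most $\Delta$, the algorithm $\rlr(\lambda(\alpha))$ succeeds with probability at least $1-\delta$, provided
\[
n\ge\frac{C\Delta}{\eps^2(1-\kappa(\alpha))^2\lambda(\alpha)^2}\,\log\frac p\delta .
\]
\end{thm}

Both thresholds in Theorem \ref{th:fail} turn out to be exact.

\begin{thm}\label{th:sharp}
There are numerical constants $C,\Delta_0$ such that the following holds for every $\Delta\ge\Delta_0$ and every graph $G$ with degrees at most $\Delta$. In each case the algorithm succeeds with probability at least $1-\delta$.
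\begin{enumerate}
\item[(a)] If $\theta<\theta_+$, there are parameters $\lambda_r$, depending on $G$ and $\theta$, for which it suffices to have $n\ge C\Delta\theta^{-2}(1-\kappa(1))^{-2}\log(p/\delta)$.
\item[(b)] If $\theta<\theta_-$, any common $\lambda\in(0,\theta/2]$ may be used, and it suffices to have $n\ge C\Delta\lambda^{-2}(1-\kappa(0))^{-2}\log(p/\delta)$.
\item[(c)] Let $\eps\in(0,1)$, let $\Delta$ be large in terms of $\eps$, and let $\theta\le\theta_+-\eps\Delta^{-3}$. There is a common $\lambda$, independent of $G$, for which it suffices to have $n\ge C\eps^{-4}\Delta^5\theta^{-2}\log(p/\delta)$.
\end{enumerate}
\end{thm}

For instance, if $\theta<\theta_-$ the choice $\lambda=n^{-1/4}$ is consistent on every graph, whereas if $\theta>\theta_-$ no vanishing choice is. By \eqref{eq:asymp}, vanishing regularization breaks down strictly inside the uniqueness region. By part (c), a well chosen fixed $\lambda$ learns all graphs strictly beyond that region. In either sense, the best value of the constants $K$ and $K_1$ of \cite{BM09} at degree $\Delta$ is $1+\Delta^{-1}+O(\Delta^{-2})$. We have not computed $\Delta_0$. Whether the thresholds are exact for small degrees is left open, as is the behavior at $\theta=\theta_\pm$.

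The general guarantee of \cite{RWL} assumes an incoherence condition, modeled on the one for the Lasso \cite{MB,ZY}. For arbitrary graphs, the only earlier verification that we know of is the one for $\theta\le K_1/\Delta$ in \cite{BM09,BM11}; trees are treated in \cite{BM11}. Meng, Obuchi and Kabashima \cite{MOK} reach $\tu$ for the squared loss on random regular graphs, and assume incoherence for other tree-like graphs. The theorems above make no assumption on short cycles. They concern the support of the estimator, and not the intrinsic difficulty of the problem. Indeed, other efficient algorithms work for every $\theta$ \cite{Bresler,VMLC,KM}, and so does logistic regression followed by a thresholding step \cite{LVMC,WSD}.

The proof is a maximum principle. By Griffiths' inequalities, correlations with a fixed set of spins are essentially subharmonic on the graph; bounds of this type go back to Thompson and Krinsky \cite{Thompson,Krinsky}. The regression residual is not a positive combination of products of spins, so these inequalities do not apply to it directly. We keep the cubic term that such bounds discard, and show that it outweighs the error unless the offending vertex has exactly the same neighbors as $r$. That last case is compared with $K_{2,\Delta}$ by a Fourier expansion.

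\section{Numerical values of the thresholds}

Solving \eqref{eq:thresholds} gives the following values, rounded to three decimals.
\begin{center}
\begin{tabular}{c|ccc}
$\Delta$ & $\theta_-$ & $\tu$ & $\theta_+$\\ \hline
3 & 0.475 & 0.549 & 0.609\\
4 & 0.324 & 0.347 & 0.361\\
5 & 0.245 & 0.255 & 0.261
\end{tabular}
\end{center}
For these degrees we claim only Theorem \ref{th:fail}. For comparison, the failure threshold reported in \cite{BM09} for random $4$-regular graphs and reasonable $\lambda$ is about $0.4203$.

\section{Proofs}

For a set $A$ of vertices write $M_A=\sum_{j\in A}x_j$ and $x^A=\prod_{j\in A}x_j$. Expectation under $\mu_{H,\theta}$ is denoted by $\E_H$ or $\<\cdot\>_H$, and $\|f\|_H=\<f^2\>_H^{1/2}$. A \emph{positive form} is a linear combination of spins with nonnegative coefficients. We set
\[
t=\tanh\theta,\qquad c_d=\frac{t}{1+(d-1)t^2},
\]
and note that $dc_d$ increases with $d$. Constants $C$, and those implicit in $O(\cdot)$ and $\lesssim$, are numerical. The symbol $o(1)$ stands for a quantity bounded by a function of $\Delta$ alone that vanishes as $\Delta\to\infty$.

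We use two classical facts about ferromagnetic Ising models without external field.
\begin{itemize}
\item \emph{Griffiths' inequalities} \cite{Griffiths,KS}: $\<x^A\>\ge0$ and $\<x^Ax^{A'}\>\ge\<x^A\>\<x^{A'}\>$. Consequently $\<x^A\>$ does not decrease when edges are added.
\item \emph{Newman's Gaussian inequality} \cite{Newman}: $\<x_{j_1}\cdots x_{j_{2k}}\>$ is at most the sum, over all pairings of the $2k$ indices, of the products of the pair correlations. Consequently $\<\Lambda^{2k}\>\le(2k-1)!!\,\<\Lambda^2\>^k$ for a positive form $\Lambda$.
\end{itemize}
Products of positive forms will be bounded by H\"older's inequality and this moment comparison without further comment.

\subsection{Proof of Theorem \ref{th:fail}}

We need two lemmas on the toy example. All lemmas are proved in Section \ref{sec:aux}.

\begin{lemma}\label{lem:kappa}
Let $\Delta\ge3$. Then $0<\kappa(1)\le\kappa(\alpha)\le\kappa(0)\le\theta\Delta$. The sign of $\kappa(0)-1$ is that of $\theta-\theta_-$, the sign of $\kappa(1)-1$ is that of $\theta-\theta_+$, and $\theta_-\le\theta_+<2/\Delta$. For $\theta\le2/\Delta$ we have $\lambda(\alpha)=\alpha\theta(1+O(1/\Delta))$, and each of $\kappa(0)$, $\Delta c_\Delta$, $\kappa(1)$ equals
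\begin{equation}\label{eq:expansion}
\theta\Delta-\theta^3\Delta^2+\tfrac23\theta^3\Delta+\nu\,\theta^5\Delta^3+O(\Delta^{-3}),
\end{equation}
with $\nu=2,\,1,\,2/3$ respectively. Moreover, \eqref{eq:asymp} holds.
\end{lemma}

On the graph $\K$, let $\mathcal A_n$ be the event that there are $b\in(0,\infty)^S$ and $\lambda>0$ with
\begin{equation}\label{eq:kktn}
\hE[x_s(x_r-\tanh(b\cdot x))]=\lambda\quad(s\in S),\qquad \hE[x_i(x_r-\tanh(b\cdot x))]\le\lambda .
\end{equation}
In case (b) of the theorem we also require $\lambda\le\bar\lambda_n$.

\begin{lemma}\label{lem:one}
In both cases of Theorem \ref{th:fail}, $q:=\sup_n\prob(\mathcal A_n)<1$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:fail}]
If $\rlr$ succeeds, the optimality conditions imply \eqref{eq:kktn} in every copy of $\K$. These events depend on disjoint components of $G$, so they are independent. The probability is therefore at most $q^{p/(\Delta+2)}$.
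\end{proof}

\subsection{Proof of Theorems \ref{th:compare} and \ref{th:sharp}}\label{sec:main}

By Lemma \ref{lem:kappa}, all the hypotheses imply $\theta\le\theta_+$. In the remaining lemmas we assume this, and we assume that $\Delta$ exceeds a large numerical constant. In particular,
\begin{equation}\label{eq:standing}
\theta\Delta\le1+o(1),\qquad\kappa(1)\le1,\qquad \Delta c_\Delta-\kappa(1)\le(\tfrac13+o(1))\Delta^{-2}.
\end{equation}

Fix $G$, a vertex $r$ and $\lambda>0$. Let $S=\partial r$, and let $b$ minimize the strictly convex function
\[
J(b)=\E_G\big[\log2\cosh(b\cdot x)-x_r(b\cdot x)\big]+\lambda\sum_{s\in S}b_s
\]
over the box $[0,\theta]^S$. The box ensures that both
\[
B=\sum_{s\in S}b_sx_s\qquad\text{and}\qquad W=\sum_{s\in S}a_sx_s,\quad a_s=\theta-b_s,
\]
are positive forms. We will show that its constraints are inactive.

From now on, $\<\cdot\>$ and $\|\cdot\|$ without a subscript refer to the graph $G-r$. Define
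\[
\psi=\frac{\sinh W}{\cosh B}=\sinh\theta M_S-\cosh(\theta M_S)\tanh B,\qquad u_j=\<x_j\psi\>,\qquad\lambda'=\lambda\<\cosh\theta M_S\>.
\]
Summing over $x_r$ gives $\E_G[x_j(x_r-\tanh B)]=\lambda u_j/\lambda'$ for $j\ne r$. The optimality conditions for $b$ are therefore
\begin{equation}\label{eq:kkt}
a_s>0\ \Rightarrow\ u_s\le\lambda',\qquad\qquad b_s>0\ \Rightarrow\ u_s\ge\lambda'.
\end{equation}
The first lemma compares $u_j$ with its linear part $v_j=\<x_jW\>\ge0$.

\begin{lemma}\label{lem:linear}
We have $\lambda\le\lambda'\le(1+o(1))\lambda$, $\|W\|\lesssim\lambda\sqrt\Delta$, and $|u_j-v_j|\le o(1)(v_j+\lambda)$ for all $j\neq r$. If $a_s>0$, then $a_s\le v_s\le(1+o(1))\lambda$.
\end{lemma}

Put
\[
U=\max\{\lambda',\max_{j\ne r}u_j\},\qquad F=\{j\ne r:\ j\notin S\text{ or }a_j=0\},\qquad\bk=\frac{1+\kappa(1)}2 .
\]
Call $i\ne r$ a \emph{twin} of $r$ if $\partial i=S$ and $|S|=\Delta$. For any $i\neq r$ let
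\begin{equation}\label{eq:P}
N=\partial i\setminus r,\qquad H=G-r-i,\qquad\pi_k=\sum_{j\in N\setminus k}\<x_jx_k\>_H,\qquad P=\frac12\sum_{k\in N}\pi_k .
\end{equation}
Thus $P$ is the total correlation among the neighbors of $i$ that is carried by the rest of the graph. It vanishes in the toy example. The next lemma is the key step.

\begin{lemma}\label{lem:key}
Suppose $i\in F$ and $u_i\ge\bk U$. Then $i$ is a twin of $r$ and $P\le3/4$. Moreover, $\theta\Delta=1+o(1)$ and $U=(1+o(1))\lambda$.
\end{lemma}

\begin{lemma}\label{lem:twin}
Let $\theta\Delta\ge0.9$ and $\alpha\in(0,1]$. For a numerical constant $C_1\ge1$,
\begin{equation}\label{eq:lip}
\kappa(\alpha)\le\kappa(1)+C_1(1-\alpha)\Delta^{-2}.
\end{equation}
If in addition $\lambda=\lambda(\alpha)$ and $i$ is a twin of $r$ with $P\le3/4$, then
\begin{equation}\label{eq:twin}
\|b-(1-\alpha)\theta{\bf1}\|_2\lesssim\lambda P,\qquad u_i\le\kappa(\alpha)U-1.4\,\lambda P\Delta^{-2}.
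\end{equation}
\end{lemma}

The passage to finite samples is a version of the primal--dual witness argument \cite{Wainwright,RWL}.

\begin{lemma}\label{lem:sample}
Let $0<\eta\le\theta$. Suppose that for each $r$ there is $b\in[\eta,\theta]^{\partial r}$ such that $\E_G[x_j(x_r-\tanh(b\cdot x))]$ equals $\lambda_r$ for $j\in\partial r$, and has absolute value at most $\lambda_r-\eta$ for all other $j\ne r$. Then $\rlr$ succeeds with probability at least $1-\delta$ when $n\ge C\Delta\eta^{-2}\log(p/\delta)$.
\end{lemma}

We record two consequences. First, Lemmas \ref{lem:key} and \ref{lem:twin} show that, for $\lambda=\lambda(\alpha)$ and $i\in F$,
\begin{equation}\label{eq:dichotomy}
u_i<\bk U,\quad\text{or else $i$ is a twin, $\theta\Delta\ge0.9$ and }\ u_i\le(\kappa(\alpha)-P\Delta^{-2})U .
\end{equation}
Second, suppose that all $b_s$ are positive and that $u_i\le\kappa'U$ on $F$, where $1/2\le\kappa'<1$. Outside $F$ we have $u_j\le\lambda'$ by \eqref{eq:kkt}, so $U=\lambda'$. By \eqref{eq:kkt} again, $u_s=\lambda'$ on $S$. For $j\notin S$, Lemma \ref{lem:linear} gives $-o(1)\lambda\le u_j\le\kappa'\lambda'$. Hence the hypothesis of Lemma \ref{lem:sample} holds at $r$ whenever
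\begin{equation}\label{eq:margin}
\eta\le\min\{\min_sb_s,\ (1-\kappa')\lambda\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:compare}]
Lemmas \ref{lem:kappa} and \ref{lem:linear} give $b_s\ge\theta-(1+o(1))\alpha\theta\ge\eps\theta/2$. By \eqref{eq:dichotomy} we may take $\kappa'=(1+\kappa(\alpha))/2$. Now apply Lemma \ref{lem:sample} with $\eta=\eps(1-\kappa(\alpha))\lambda(\alpha)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
(b) Each $\lambda\in(0,\theta/2]$ equals $\lambda(\alpha)$ for some $\alpha\le2/3$, and $\kappa(\alpha)\le\kappa(0)<1$. Apply Theorem \ref{th:compare}.

(c) The polynomial in \eqref{eq:expansion} has derivative $(1+o(1))\Delta$ in $\theta$, so $1-\kappa(1)\ge(\eps-o(1))\Delta^{-2}$. Take $1-\alpha=\eps/(2C_1)$. If $\theta\Delta\ge0.9$, then \eqref{eq:lip} gives $1-\kappa(\alpha)\ge\eps\Delta^{-2}/4$. Otherwise $\kappa(\alpha)\le0.9$. Apply Theorem \ref{th:compare}.

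(a) If $r$ has a twin, let $P$ be as in \eqref{eq:P}; by symmetry it is the same for all twins. Otherwise put $P=\infty$. With a numerical constant $P_0\le0.1$ to be chosen, take $\lambda_r=\lambda(\alpha)$, where
\[
1-\alpha=C_1^{-1}\min\{P_0,\ P+1-\kappa(1)\}.
\]
In the second case of \eqref{eq:dichotomy}, inequality \eqref{eq:lip} gives
\[
\kappa(\alpha)-P\Delta^{-2}\le\kappa(1)+(1-\kappa(1))\Delta^{-2}\le\bk .
\]
So we may take $\kappa'=\bk$. It remains to show that $b_s\ge(1-\alpha)\theta/4$ for all $s$, since \eqref{eq:margin} then allows $\eta\gtrsim(1-\kappa(1))\theta$.

If $1-\alpha=P_0/C_1$, this follows from Lemma \ref{lem:linear}. Otherwise $r$ has a twin, $P\le P_0$, $P\le C_1(1-\alpha)$ and $\theta\Delta\ge\kappa(1)\ge0.9$. Then \eqref{eq:twin} gives $\|b\|_\infty\lesssim(1-\alpha)\theta$. Since $\<M_S^2\>_H=\Delta+2P$,
\[
\E_G[x_sM_S]\le\<x_sM_S\cosh^2\theta M_S\>_H\le1+\pi_s+C\theta^2\<|M_S|^3\>_H\le1+P_0+C\Delta^{-1/2}.
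\]
In particular $\E_GM_S^2\lesssim\Delta$, and so $\E_G|B|^3\lesssim\|b\|_\infty\Delta^{-1/2}$. Therefore
\[
\E_G[x_s\tanh B]\le\E_G[x_sB]+\E_G|B|^3\le b_s+C(P_0+\Delta^{-1/2})(1-\alpha)\theta,
\]
with $C$ independent of $P_0$. On the other hand, $G$ contains $\K$, so $\E_G[x_sx_r]\ge\lambda(1)$. If $b_s<\theta$, then \eqref{eq:kkt} yields
\[
\E_G[x_s\tanh B]\ge\lambda(1)-\lambda(\alpha)=\Delta^{-1}\E_\K[M\tanh((1-\alpha)\theta M)]\ge(1-\alpha)\theta/2 .
\]
The last two displays give the claim when $P_0$ is small and $\Delta$ is large.
\end{proof}

\subsection{Proofs of auxiliary lemmas}\label{sec:aux}

\subsubsection{The toy example}

\begin{proof}[Proof of Lemma \ref{lem:kappa}]
The number $\kappa(\alpha)$ is the average of $\Delta\tanh(\theta M)/M$ with weights $Mw_\alpha(\theta M)$. The averaged function is positive, at most $\theta\Delta$, and decreasing in $|M|$. For $y>0$ the ratio $w_\alpha/w_0$ is nondecreasing. The ratio $\alpha w_\alpha/w_1=1-\tanh((1-\alpha)y)/\tanh y$ is nonincreasing. Chebyshev's association inequality gives $\kappa(1)\le\kappa(\alpha)\le\kappa(0)$.

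As $\theta$ grows, $\kappa(0)$ increases strictly from $0$ to $\E_0|M|>1$. The sign of $\kappa(1)-1$ is that of $(\Delta-1)\log\cosh2\theta-2\theta$. This function is strictly convex, starts at zero with negative slope, and tends to infinity. Both roots in \eqref{eq:thresholds} are thus unique, and $\theta_-\le\theta_+$. Since $z^{-2}\log\cosh z$ decreases and exceeds $0.39$ at $z=4/3$, we have $(\Delta-1)\log\cosh(4/\Delta)\ge4.16/\Delta$. Hence $\theta_+<2/\Delta$.

The estimate of $\lambda(\alpha)$ follows from $w_\alpha(y)=y(1+O(y^2))$ on $[-2,2]$. To get \eqref{eq:expansion} for $\kappa(0)$, expand $\tanh$ and use $\E_0M^4=3\Delta^2-2\Delta$, $\E_0M^6=15\Delta^3+O(\Delta^2)$ and $\E_0M^8\lesssim\Delta^4$. For the other two quantities, insert $t=\theta-\theta^3/3+O(\theta^5)$ into
\begin{align*}
\Delta c_\Delta&=\Delta t\,\big(1-(\Delta-1)t^2+\Delta^2t^4\big)+O(\Delta^{-3}),\\
\kappa(1)&=\frac{1+t^2}{2t}\big(1-e^{-2\Delta\atanh (t^2)}\big)=\Delta t(1+t^2)\big(1-\Delta t^2+\tfrac23\Delta^2t^4\big)+O(\Delta^{-3}).
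\end{align*}
The three quantities equal $1$ at $\theta_-$, $\tu$ and $\theta_+$ respectively. The polynomials in \eqref{eq:expansion} have derivative $\Delta+O(1)$ on $[0,2/\Delta]$, and \eqref{eq:asymp} follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:one}]
For each $n$, with positive probability all samples have $x_r=x_i=-x_s$ for every $s\in S$. Then \eqref{eq:kktn} fails, so $\prob(\mathcal A_n)<1$. It remains to show $\limsup_n\prob(\mathcal A_n)\le1/2$. For small $\lambda$ this is the familiar necessity of incoherence \cite{ZY,Wainwright,BM09}.

Let $Y=x_i-\kappa(0)M/\Delta$ and $\xi_n=\sqrt n\,\hE[Y(x_r-\tanh\theta M)]$. By the central limit theorem, $\xi_n$ converges in law to a nondegenerate centered Gaussian, and $\sqrt n\|\hat\mu_n-\mu_{\K,\theta}\|_1$ is tight, where $\hat\mu_n$ is the empirical law. It therefore suffices to prove a deterministic claim: if $\|\hat\mu_n-\mu_{\K,\theta}\|_1=O(n^{-1/2})$ and $(b_n,\lambda_n)$ witness $\mathcal A_n$ along a subsequence, then $\limsup\xi_n\le0$ along it. In this proof only, asymptotic notation refers to $n\to\infty$.

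We have $\lambda_n\le2$. Also $b_n$ minimizes the penalized cost among vectors supported on $S$, so $L_r(b_n)\le\log2$. Every configuration has empirical frequency bounded below, and hence $b_n$ is bounded. Consider a limit point $(b,\lambda)$. It satisfies \eqref{eq:kktn} with $\E_\K$ in place of $\hE$. By strict convexity and symmetry $b$ is constant, so $b=(1-\alpha)\theta{\bf1}$ with $\alpha\in[0,1]$, $\lambda=\lambda(\alpha)$ and $\kappa(\alpha)\lambda\le\lambda$. In case (a), $\kappa(\alpha)>1$ forces $\lambda=0$. In case (b), $\lambda=0$ by assumption. Thus $\lambda_n\to0$ and $b_n\to\theta{\bf1}$.

Linearizing the equalities in \eqref{eq:kktn} gives $\|b_n-\theta{\bf1}\|_2=O(\lambda_n+n^{-1/2})$. By the formula for $\kappa(0)$, $\E_\K[Yx_s\sech^2\theta M]=0$ for all $s\in S$. Therefore
\begin{equation}\label{eq:clt}
(1-\kappa(0))\lambda_n\ge\hE[Y(x_r-\tanh(b_n\cdot x))]=n^{-1/2}\xi_n+o(\lambda_n+n^{-1/2}).
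\end{equation}
Since $\kappa(0)>1$, the claim follows.
\end{proof}

\begin{remark}\label{rem:or}
The pseudocode in \cite{BM09} joins $r$ and $j$ if $\hat\theta_{rj}>0$ or $\hat\theta_{jr}>0$, and ignores negative coefficients. The bounds of Theorem \ref{th:fail} also hold for this rule, with a common nonrandom $\lambda$ and ties broken by least Euclidean norm.

On a single copy, repeat the last proof with a coefficient $\beta_n\le0$ on $x_i$ and no sign constraint on $b_n$. A limit point minimizes the infinite-sample cost for some $\lambda$. If $\lambda>0$ we are in case (a), where $\E_\K[x_rx_i]>\lambda(1)$ is the largest pair correlation. For $\lambda\ge\E_\K[x_rx_i]$, all limiting estimates vanish and the optimality conditions on the edges are strict, so eventually no true edge is found. For $0<\lambda<\E_\K[x_rx_i]$, the cost minimized over $b$ has negative right derivative at $\beta=0$, so convexity forces $\beta>0$. For $\lambda=0$, the right side of \eqref{eq:clt} gains the nonnegative term $-\beta_n\E_\K[Y^2\sech^2\theta M]$. So a single copy is recovered with probability at most some $q<1$.

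Call a copy \emph{closed} if the estimates at its vertices are supported inside it. They then agree with those computed from that copy alone. Reversing a copy in all samples preserves the law of the data, and reverses the coefficients linking it to other copies. The graph of these links has a spanning forest with at least half as many edges as there are non-closed copies. So the probability that at least $(1-q)k/2$ of the $k$ copies are not closed, with no positive link, is at most $2^{-(1-q)k/4}$. If fewer are not closed, recovery requires at least $(1+q)k/2$ of $k$ independent events of probability at most $q$, which is exponentially unlikely.
\end{remark}

\subsubsection{Two correlation bounds}

Let $\Gamma$ have degrees at most $\Delta$, and let $i$ be a vertex with neighborhood $N$ of size $d$. Put $H=\Gamma-i$, and define $\pi_k$ and $P$ from $N$ and $H$ as in \eqref{eq:P}. Then $\<M_N^2\>_H=d+2P$. Set
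\[
Z=\<\cosh\theta M_N\>_H\in[1,\cosh2],\qquad g=c_dM_N\cosh\theta M_N-\sinh\theta M_N .
\]
If $f$ does not depend on $x_i$, summing over $x_i$ gives
\begin{equation}\label{eq:cavity}
\begin{gathered}
Z\<f\>_\Gamma=\<f\cosh\theta M_N\>_H,\qquad Z\<x_if\>_\Gamma=\<f\sinh\theta M_N\>_H,\\
Z\<(c_dM_N-x_i)f\>_\Gamma=\<gf\>_H .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:local}
The function $g$ is a nonnegative combination of products of spins, and $\|g\|_H\lesssim\theta^3(\Delta+P)^{3/2}$. For a positive form $\Lambda=\sum_jz_jx_j$ on $H$,
\begin{align}
\<g\Lambda\>_H&\ge\tfrac12\theta^3\,(P-\max_{k\in N}\pi_k)\,\<M_N\Lambda\>_H,\label{eq:gain1}\\
\<g\Lambda\>_H&\ge(2-o(1))\,\theta^3\sum_{k\in N}z_k(P-\pi_k),\label{eq:gain2}\\
\<x_i\Lambda\>_\Gamma&\le2\theta\<M_N\Lambda\>_H+\<g\Lambda\>_H.\label{eq:gain3}
\end{align}
\end{lemma}

\begin{proof}
Let $e_k$ be the sum of $x^A$ over the $k$-element subsets of $N$. The functions $\cosh\theta M_N$ and $\sinh\theta M_N$ are the even and odd parts of $\cosh^d\theta\sum_kt^ke_k$. For odd $k$, the coefficient of $e_k$ in $g/\cosh^d\theta$ is thus $c_d(kt^{k-1}+(d-k)t^{k+1})-t^k$. By the choice of $c_d$,
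\begin{equation}\label{eq:g}
g=c_d(1-t^2)\cosh^d\theta\sum_{k\text{ odd}}(k-1)t^{k-1}e_k .
\end{equation}
In particular $\<g\Lambda\>_H\ge(2-o(1))\theta^3\<e_3\Lambda\>_H$. A four-spin correlation is at least the average of its three products of pair correlations. Hence
\[
\<e_3\Lambda\>_H\ge\tfrac13\sum_{k\in N}(P-\pi_k)\<x_k\Lambda\>_H,
\]
which gives \eqref{eq:gain1}. For $k\in N$, keeping only the triples that contain $k$ gives $\<e_3x_k\>_H\ge P-\pi_k$, and so \eqref{eq:gain2}.

For $k\ge3$ the coefficient of $e_k$ in $\sinh\theta M_N$ is at most its coefficient in $g$, and for $k=1$ it is at most $2\theta$. With \eqref{eq:cavity}, this proves \eqref{eq:gain3}. Finally $|c_d-\theta|\lesssim\theta^3\Delta$, so $|g|\lesssim\theta^3(\Delta|M_N|+|M_N|^3)$. This gives the norm bound.
\end{proof}

\begin{lemma}\label{lem:apriori}
If $\Gamma$ has degrees at most $\Delta$ and $|A|\le\Delta$, then $\<x_jM_A\>_\Gamma\lesssim\sqrt\Delta$ for every vertex $j$. In particular $\<M_A^2\>_\Gamma\lesssim\Delta^{3/2}$.
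\end{lemma}

\begin{proof}
Let $v=\max_j\<x_jM_A\>_\Gamma\le\Delta$ be attained at $i$. We may assume $v\ge\sqrt\Delta$. Take $\Lambda=M_{A\setminus i}$, so that $\<x_i\Lambda\>_\Gamma\ge v-1$ and $\<M_N\Lambda\>_H\le\<M_N\Lambda\>_\Gamma\le dv$. By \eqref{eq:cavity} and \eqref{eq:standing},
\[
\<g\Lambda\>_H\le Z\big((dc_d-1)v+1\big)\le C .
\]
Now \eqref{eq:gain3} gives $\<M_N\Lambda\>_H\gtrsim v/\theta$. Hence $\theta\gtrsim1/\Delta$ and $\<M_N\Lambda\>_H\gtrsim\Delta v$.

Since $\<\Lambda^2\>_H\le\Delta v$, the Cauchy--Schwarz inequality yields $d+2P\gtrsim\Delta v$. As $\pi_k\le\Delta$ and $v$ is large, $P-\max_k\pi_k\gtrsim\Delta v$. Then \eqref{eq:gain1} gives $1\gtrsim\theta^3(\Delta v)^2\gtrsim v^2/\Delta$.
\end{proof}

\subsubsection{Reduction to twins}

We return to the setting of Section \ref{sec:main}. Lemma \ref{lem:apriori} gives
\begin{equation}\label{eq:small}
\|W\|,\ \|B\|\le\theta\|M_S\|\lesssim\Delta^{-1/4}.
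\end{equation}
Since $|W|,|B|\le2$, we also have
\begin{equation}\label{eq:taylor}
\psi=W+\tfrac16W^3-\tfrac12WB^2+O\big(|W|(W^4+B^4)\big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
The claim on $\lambda'$ follows from \eqref{eq:small}. Pointwise $W\psi\ge W^2/\cosh2$, and $\|a\|_2\le\|W\|$ by Griffiths' inequality. So \eqref{eq:kkt} gives
\[
\|W\|^2\lesssim\sum_sa_su_s\le\lambda'\sum_sa_s\le\lambda'\sqrt\Delta\,\|W\|,
\]
that is, $\|W\|\lesssim\lambda\sqrt\Delta$. By the Gaussian inequality,
\[
0\le\<x_jW^3\>\le3v_j\|W\|^2,\qquad0\le\<x_jWB^2\>\le v_j\|B\|^2+2\<x_jB\>\|W\|\|B\| .
\]
Lemma \ref{lem:apriori} gives $\<x_jB\>\lesssim\Delta^{-1/2}$. The remainder in \eqref{eq:taylor} has mean absolute value $O(\lambda\Delta^{-1/2})$. Altogether,
\[
|u_j-v_j|\lesssim v_j\Delta^{-1/2}+\lambda\Delta^{-1/4}.
\]
Finally $v_s\ge a_s$ by Griffiths' inequality, and $u_s\le\lambda'$ when $a_s>0$.
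\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Use the notation of Lemma \ref{lem:local} with $\Gamma=G-r$. Since $i\in F$, the form $W$ does not involve $x_i$. The norm of a positive form in $H$ is at most its norm in $\Gamma$. Lemma \ref{lem:apriori} gives $\pi_k\lesssim\sqrt\Delta$, $P\lesssim\Delta^{3/2}$ and $Z=1+o(1)$. Put
\[
D=Z\<(c_dM_N-x_i)\psi\>=Z\Big(c_d\sum_{k\in N}u_k-u_i\Big).
\]
The hypothesis $u_i\ge\bk U$ and \eqref{eq:standing} imply
\begin{equation}\label{eq:budget}
D+c_d\sum_{k\in N}(U-u_k)+(\Delta c_\Delta-dc_d)U+\frac{1-\kappa(1)}2U\le\Big(\frac13+o(1)\Big)\frac U{\Delta^2}.
\end{equation}
The three terms after $D$ are nonnegative. We will prove successively better lower bounds on $D$.

\medskip\noindent\emph{Step 1: a first bound.}
If $i\notin S$, then $D=\<g\psi\>_H$ by \eqref{eq:cavity}. Since $|\psi-W|\lesssim|W|(W^2+B^2)$,
\begin{equation}\label{eq:D1}
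D\ge\<gW\>_H-C\,\theta^3(\Delta+P)^{3/2}\cdot\lambda\sqrt\Delta\cdot\theta^2\<M_S^2\>_H .
\end{equation}
If $i\in S$, then $B=B'+\theta x_i$ with $B'$ a positive form on $H$. We have $\psi=\psi_0-x_i\psi_1$, where
\begin{align*}
\psi_0&=\tfrac12\sinh W\,[\sech(B'-\theta)+\sech(B'+\theta)]=W(1+O(R)),\\
\psi_1&=\tfrac12\sinh W\,[\sech(B'-\theta)-\sech(B'+\theta)]=\theta WB'(1+O(R)),
\end{align*}
and $R=W^2+B'^2+\theta^2$. Hence
\[
D=\<g\psi_0\>_H+Z\<(1-c_dM_N\tanh\theta M_N)\psi_1\>.
\]
The first term is treated as in \eqref{eq:D1}. Because $\<WB'\>\ge0$, the second is at least $-C\theta\|W\|\|B'\|\Delta^{-1/2}\ge-C\lambda\Delta^{-5/4}$. Using \eqref{eq:small}, we obtain in both cases
\begin{equation}\label{eq:D2}
D\ge\<gW\>_H-C\lambda\Delta^{-3}(\Delta+P)^{3/2}-C\lambda\Delta^{-5/4}\,{\bf1}_{\{i\in S\}}.
\end{equation}

In particular $D\ge-CU\Delta^{-3/4}$, so the other three terms in \eqref{eq:budget} are $o(1)U$. Since $\kappa(1)\le\theta\Delta$, we get
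\[
\theta\Delta=1+o(1),\qquad d=(1-o(1))\Delta,\qquad\sum_{k\in N}u_k\ge(1-o(1))\Delta U .
\]
By Lemma \ref{lem:linear}, $v_k\ge u_k-o(1)U$. For a positive form $\Lambda$ on $H$, \eqref{eq:cavity} gives
\begin{equation}\label{eq:transfer}
\<\Lambda W\>\le\<\Lambda W\cosh\theta M_N\>_H\le\<\Lambda W\>_H+C\theta^2(\Delta+P)\,\|\Lambda\|_H\,\lambda\sqrt\Delta .
\end{equation}
For $\Lambda=M_N$ the last term is $O(\lambda\Delta^{3/4})$. Thus
\begin{equation}\label{eq:overlap}
\<M_NW\>_H\ge(1-o(1))\Delta U .
\end{equation}

\medskip\noindent\emph{Step 2: $i$ has full degree and $P\lesssim\sqrt\Delta$.}
By \eqref{eq:gain1} and \eqref{eq:overlap},
\[
\<gW\>_H\ge\tfrac13UP\Delta^{-2}-CU\Delta^{-3/2}.
\]
Also $\Delta^{-3}(\Delta+P)^{3/2}\lesssim\Delta^{-3/2}+P\Delta^{-9/4}$. So \eqref{eq:D2} becomes
\[
D\ge\tfrac14UP\Delta^{-2}-CU\Delta^{-3/2}-CU\Delta^{-5/4}\,{\bf1}_{\{i\in S\}}.
\]
If $d<\Delta$, then $\Delta c_\Delta-dc_d\ge\Delta c_\Delta-(\Delta-1)c_{\Delta-1}=(1+o(1))/\Delta$, which contradicts \eqref{eq:budget}. Hence $d=\Delta$. Since $d$ is the degree of $i$ in $G-r$, it follows that $i\notin S$. Now \eqref{eq:budget} gives
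\[
P\lesssim\sqrt\Delta,\qquad\qquad\sum_{k\in N}(U-u_k)\lesssim U\Delta^{-1/2}.
\]
Applying \eqref{eq:transfer} with $\Lambda=x_k$, we get
\begin{equation}\label{eq:each}
\<x_kW\>_H\ge(1-o(1))U\qquad\text{for every }k\in N.
\end{equation}
Next, $\<M_N^2\>_H=(1+o(1))\Delta$ and $\|W\|^2=\sum_sa_sv_s$. By \eqref{eq:overlap}, Cauchy--Schwarz and Lemma \ref{lem:linear},
\[
(1-o(1))\Delta U^2\le\|W\|^2\le(1+o(1))\lambda\sum_sa_s\le(1+o(1))\Delta\lambda^2 .
\]
As $U\ge\lambda$, we conclude that
\begin{equation}\label{eq:mass}
U=(1+o(1))\lambda,\qquad\qquad\sum_sa_s=(1+o(1))\lambda\Delta .
\end{equation}

\medskip\noindent\emph{Step 3: a neighbor of $i$ outside $S$ forces $P\ge1-o(1)$.}
Let $T=N\setminus S$ and $m=|T|\ge|S\setminus N|$. We claim that
\begin{equation}\label{eq:m}
m\ge1\quad\Rightarrow\quad P\ge(1-o(1))\max\{1,m/2\}.
\end{equation}
Let $P'$ be the part of $P$ that comes from pairs inside $T$. Let $P''$ be the part from pairs with one vertex in $T$ and one in $N\cap S$. Put $W_1=\sum_{s\in S\setminus N}a_sx_s$. Then $\<W_1^2\>_H\le\<W_1W\>\le(1+o(1))\lambda^2m$. Summing \eqref{eq:each} over $T$ gives
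\begin{equation}\label{eq:sumT}
(1-o(1))\lambda m\le\lambda P''+\<M_TW_1\>_H .
\end{equation}

For $k\in T$, let $\tau_k$ be the conditional mean of $x_k$ in $H$ given all other spins. It is the hyperbolic tangent of $\theta$ times a sum of at most $\Delta$ spins, so $\<\tau_k^2\>_H=o(1)$ by Lemma \ref{lem:apriori}. For $l\ne k$, the function $\tau_l$ is nondecreasing in $x_k$, so $\<(x_k-\tau_k)\tau_l\>_H\ge0$. Hence $\<\tau_k\tau_l\>_H\le\<x_k\tau_l\>_H=\<x_kx_l\>_H$. Since $W_1$ involves no spin of $T$,
\[
\<M_TW_1\>_H=\Big\<W_1\sum_{k\in T}\tau_k\Big\>_H\le(1+o(1))\,\lambda\sqrt m\,\sqrt{2P'+o(1)m}.
\]
With \eqref{eq:sumT}, this yields
\[
(1-o(1))m\le P''+\sqrt{2mP'}\le P+m/2 .
\]
This proves \eqref{eq:m} for $m\ge2$. For $m=1$ we have $P'=0$, and the first inequality suffices.

\medskip\noindent\emph{Step 4: $P\le2/3+o(1)$.}
By \eqref{eq:m}, $|M_S-M_N|\le2m\lesssim\sqrt\Delta$. So $\<M_S^2\>_H\lesssim\Delta$, and the error term in \eqref{eq:D1} is $O(\lambda\Delta^{-2})$. By \eqref{eq:gain2} and \eqref{eq:mass},
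\begin{equation}\label{eq:sharpgain}
\<gW\>_H\ge(2-o(1))\theta^3P\Big(\sum_{s\in N\cap S}a_s-2\max_sa_s\Big)\ge(2-o(1))\lambda P\Delta^{-2}.
\end{equation}
Now \eqref{eq:budget} gives $P\lesssim1$, and then \eqref{eq:m} gives $m\lesssim1$.

It remains to find the constant in the error term. By Griffiths' inequality and \eqref{eq:g}, $\<gW^3\>_H\ge0$ and $\<gWB^2\>_H\le(1+o(1))\lambda\theta^2\<gM_S^3\>_H$. Also $\|g\|_H\lesssim\Delta^{-3/2}$ and $\|W\|_H,\|B\|_H\lesssim\Delta^{-1/2}$. So \eqref{eq:taylor} gives
\begin{equation}\label{eq:D3}
D\ge\<gW\>_H-(\tfrac12+o(1))\lambda\Delta^{-2}\<gM_S^3\>_H-C\lambda\Delta^{-3}.
\end{equation}
Since $|M_S^3-M_N^3|\lesssim1+M_N^2$, we have $\<gM_S^3\>_H=\<gM_N^3\>_H+o(1)$. From $c_\Delta=\theta(1-\theta^2\Delta+O(\theta^2))$ we get
\[
g=\theta^3\big(\tfrac13M_N^3-\Delta M_N\big)+O\big(\theta^3|M_N|+\theta^5\Delta|M_N|^3+\theta^5|M_N|^5\big).
\]
The Gaussian inequality gives $\<M_N^6\>_H\le15(\Delta+2P)^3$, and Griffiths' inequality gives $\<M_N^4\>_H\ge3\Delta^2-2\Delta$. Therefore $\<gM_N^3\>_H\le5-3+o(1)$.

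By \eqref{eq:sharpgain} and \eqref{eq:D3}, $D\ge(2P-1-o(1))\lambda\Delta^{-2}$. Comparison with \eqref{eq:budget} gives $2P-1\le1/3+o(1)$, so $P\le3/4$. By \eqref{eq:m}, $m=0$. Thus $N\subseteq S$, and since $|N|=\Delta$, the vertex $i$ is a twin of $r$.
\end{proof}

\subsubsection{Comparison of twins with the toy example}

\begin{proof}[Proof of Lemma \ref{lem:twin}]
We first prove \eqref{eq:twin}. Since $P$ may be arbitrarily small, every error must be proportional to $P$. Write $M=M_S$, $y=\theta M$, $\kappa=\kappa(\alpha)$ and $b^0=(1-\alpha)\theta{\bf1}$. Recall that $\lambda=(1+o(1))\alpha\theta$. Each derivative of $w_\alpha$ is bounded on $[-2,2]$, uniformly in $\alpha$. Since $\pi_s\le P\le3/4$, the matrix $(\<x_jx_k\>_H)_{j,k\in S}$ has its eigenvalues in $[1/4,7/4]$.

For a function $f$ of the spins in $S$, let $\hat f(A)=\E_0[fx^A]$. By spin-flip symmetry and the Gaussian inequality,
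\begin{equation}\label{eq:fourier}
\<f\>_H=\sum_{A\subseteq S,\ |A|\text{ even}}\hat f(A)\<x^A\>_H,\qquad\sum_{\emptyset\ne A\subseteq S}\<x^A\>_H\le\sum_{k\ge1}\frac{P^k}{k!}\le2P .
\end{equation}
Let $f=\phi(y)$ and $A'\subseteq A$ with $|A'|=k$. Averaging first over the spins in $A'$ produces a $k$-th difference of $\phi$. Therefore
\begin{equation}\label{eq:diff}
|\hat f(A)|\le\theta^k\max_{[-2,2]}|\phi^{(k)}| .
\end{equation}
The same bound holds for $f=x_s\phi(y)$ if $s\notin A'$. For $f=\phi(y)$ and $|A|=2$ we have exactly
\begin{equation}\label{eq:diff2}
\hat f(A)=\theta^2\,\E\,\phi''(y'),\qquad y'=\theta(M_{S\setminus A}+\zeta_1+\zeta_2),
\end{equation}
where the spins are uniform and $\zeta_1,\zeta_2$ are independent and uniform on $[-1,1]$.

\medskip\noindent\emph{The minimizer.}
Under $\mu_{G,\theta}$, the spins in $S$ have density $\cosh^2y/\<\cosh^2y\>_H$ with respect to their law in $H$. This density is bounded below, so $J$ is strongly convex on the box, with a numerical constant. As $b$ is the minimizer and $b^0$ lies in the box, $\|b-b^0\|_2\lesssim\|\nabla J(b^0)\|_2$. Now
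\[
\partial_sJ(b^0)=\frac{\<f_s\>_H}{\<\cosh^2y\>_H},\qquad f_s=\lambda\cosh^2y-\alpha x_sw_\alpha(y),
\]
and $\E_0f_s=0$ by \eqref{eq:kappa}. By \eqref{eq:diff}, $|\hat f_s(A)|\lesssim\lambda$ if $A$ is a pair containing $s$, and $|\hat f_s(A)|\lesssim\theta\lambda$ for every other nonempty even $A$. Thus $|\<f_s\>_H|\lesssim\lambda\pi_s+\theta\lambda P$. Summing over $s$ gives $\|\nabla J(b^0)\|_1\lesssim\lambda P$, which proves the first bound in \eqref{eq:twin}.

\medskip\noindent\emph{A Lipschitz estimate.}
Let $\rho=1-\kappa/(\theta\Delta)$. By Lemma \ref{lem:kappa}, $\rho=\theta^2\Delta+O(\Delta^{-2})$. For $b'$ in the box, define
\begin{gather*}
\gamma(y)=\frac{\kappa M}\Delta\cosh y-\sinh y=(y\cosh y-\sinh y)-\rho\,y\cosh y,\\
\Phi_H(b')=\big\<\gamma(y)\,\big(\sinh y-\cosh y\,\tanh(b'\cdot x)\big)\big\>_H .
\end{gather*}
Let $\Phi_0$ be the same function with $\E_0$ in place of $\<\cdot\>_H$. By \eqref{eq:cavity} and \eqref{eq:kappa},
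\begin{equation}\label{eq:Phi}
\Phi_H(b)=Z\Big(\frac\kappa\Delta\sum_{s\in S}u_s-u_i\Big),\qquad\qquad\Phi_0(b^0)=0 .
\end{equation}

We have $\gamma=y^3/3-\rho y+O(|y|^5+|y|^3/\Delta)$, so $\<\gamma^4\>_H^{1/4}\lesssim\Delta^{-3/2}$. All Fourier coefficients of $\gamma$ are $O(\Delta^{-3})$. Indeed, the even ones vanish, those of order at least three are covered by \eqref{eq:diff}, and those of order one equal
\[
\frac{\E_0[y\gamma]}{\theta\Delta}=\frac{\frac13\E_0y^4-\rho\,\E_0y^2}{\theta\Delta}+O(\Delta^{-3})=O(\Delta^{-3}).
\]
By \eqref{eq:fourier}, $|\<\gamma x_s\>_H|\lesssim\Delta^{-3}$. The derivative of $\Phi_H$ at $b'$ in a direction $z$ is
\[
-\<\gamma\,(z\cdot x)\cosh y\,\sech^2(b'\cdot x)\>_H .
\]
The function $\cosh y\,\sech^2(b'\cdot x)-1$ has $L^4$ norm $O(1/\Delta)$, and $\|z\cdot x\|_H\lesssim\|z\|_2$. The derivative is therefore $O(\Delta^{-3}\|z\|_1+\Delta^{-5/2}\|z\|_2)$. Hence, on the box,
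\begin{equation}\label{eq:PhiLip}
|\Phi_H(b')-\Phi_H(b'')|\lesssim\Delta^{-5/2}\|b'-b''\|_2 .
\end{equation}

\medskip\noindent\emph{The main term.}
We have $\Phi_H(b^0)=\alpha\<\phi(y)\>_H$, where $\phi=\gamma w_\alpha/\cosh y=\phi_1-\rho\phi_2$ and
\[
\phi_1=(y-\tanh y)w_\alpha=\tfrac13y^4+O(y^6),\qquad\phi_2=yw_\alpha=y^2+O(y^4).
\]
These functions are even and uniformly smooth, so $\phi''=4y^2-2\rho+O(y^4+y^2/\Delta)$. By \eqref{eq:diff2}, every Fourier coefficient of $\phi(y)$ of order two equals $2\theta^4\Delta+O(\Delta^{-4})$. Those of order at least four are $O(\Delta^{-4})$ by \eqref{eq:diff}, and the constant one vanishes by \eqref{eq:Phi}. So \eqref{eq:fourier} gives
\[
\Phi_H(b^0)=(2+o(1))\,\lambda\theta^3\Delta P .
\]
By \eqref{eq:PhiLip}, $\Phi_H(b)$ differs from this by $O(\lambda P\Delta^{-5/2})$. Since $2(\theta\Delta)^3\ge1.458$ and $Z=1+o(1)$, identity \eqref{eq:Phi} gives the second bound in \eqref{eq:twin}.

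Finally, take $G=\K$, so that $\Phi_H=\Phi_0$. Since $Mw_1(y)\ge\theta M^2$,
\[
\theta\,(\kappa(\alpha)-\kappa(1))\le\frac{\E_0[Mw_1(y)]}\Delta(\kappa(\alpha)-\kappa(1))=\Phi_0(0)-\Phi_0(b^0)\lesssim\Delta^{-2}(1-\alpha)\theta
\]
by \eqref{eq:PhiLip}. This is \eqref{eq:lip}.
\end{proof}

\subsubsection{Finite samples}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
We first bound the covariance matrix from below. Let $\tau_j=\tanh\theta M_{\partial j}$, and for $z\in\reals^V$ let $Y=\sum_jz_j(x_j-\tau_j)$. Then
\[
\E_G[(z\cdot x)Y]=\sum_jz_j^2\,\E_G[1-\tau_j^2]\ge\|z\|_2^2\sech^22 .
\]
For $j\ne k$ we have $\E_G[(x_j-\tau_j)(x_k-\tau_k)]=-\E_G[(x_j-\tau_j)\tau_k]$. This vanishes unless $j$ and $k$ are adjacent, and is then at most $\theta$ in absolute value. So $\E_GY^2\le(1+\theta\Delta)\|z\|_2^2$. By Cauchy--Schwarz, $\E_G(z\cdot x)^2\gtrsim\|z\|_2^2$.

Let $\sigma>0$ be a small numerical constant. Consider the variables $x_jx_k$ and $x_j(x_r-\tanh(b\cdot x))$, where $b$ is the vector attached to $r$. There are at most $2p^2$ of them. By Hoeffding's inequality, with probability at least $1-\delta$ all their empirical means lie within $\sigma\eta/\sqrt\Delta$ of their expectations. Assume this event, and fix $r$ and $S=\partial r$.

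For $z\in\reals^S$ put $|z|_n^2=\hE(z\cdot x)^2$. Since $\eta\sqrt\Delta\le2$, we have $|z|_n\ge\sigma_0\|z\|_2$ for a numerical $\sigma_0\in(0,1]$, for all small enough $\sigma$. On the set $|z|_n\le\sigma_0\eta/2$ we have $\|z\|_2\le\eta/2$ and $|(b+z)\cdot x|\le4$. So the function $\hat J(z)=L_r(b+z)+\lambda_r\sum_s(b_s+z_s)$ satisfies there
\[
\hat J(z)-\hat J(0)\ge-\sigma\eta\|z\|_2+\tfrac12|z|_n^2\sech^24 .
\]
For small $\sigma$, the right side is positive on the boundary of the set. Hence $\hat J$ has a stationary point $z$ inside it.

The vector $b+z$ is positive on $S$. For $j\notin S\cup\{r\}$,
\[
|\partial_jL_r(b+z)|\le\lambda_r-\eta+\sigma\eta+|z|_n<\lambda_r .
\]
Thus $b+z$, extended by zero, minimizes $L_r+\lambda_r\|\cdot\|_1$. The loss is strictly convex in the $n$ values of the linear predictor, so all minimizers share these values, and hence share the gradient. They therefore vanish outside $S$. They agree on $S$ because $|\cdot|_n$ is a norm.
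\end{proof}

\end{document}
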